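# Limits on the Value of Additional Data in Ambiguous Stochastic Programs

Claude

*Autonomous unpublished manuscript*

A data-driven ambiguous (or distributionally robust) stochastic program should protect against sampling error, and it should benefit from additional data. This paper determines how far the two aims are compatible. We consider $N$ independent observations from $n$ scenarios and arbitrary closed convex ambiguity sets that contain the empirical distribution. The next observation is forecast by a mixture with weight $t$ on the model's worst-case distribution and weight $1-t$ on the empirical distribution. We require that this observation not raise the worst-case cost in expectation. Every time-consistent model meets the requirement with $t=1$. Smooth ϕ-divergence balls with the usual radius meet it for $t<1/2$, in large samples away from the boundary of the simplex.

We show that $1/2$ is a universal threshold. If $t>1/2$, and the sets shrink to a point and ignore the order of the data, then their average coverage probability tends to zero. Sets that use the order can pass the threshold, at two costs. Let $\tau=(2t-1)/t^2$. First, for almost every true distribution, the sets either collapse to diameter $O(N^{-t})$ or infinitely often reach the $\chi^2$ radius $(2\tau-o(1))\log\log N/N$. This constant is sharp. Second, suppose that the requirement holds at every data set, and that with high probability the sets retain a margin of some fixed number of standard errors for all costs. Then, once $N$ exceeds a constant times $n^3$, their margin for a typical cost is at least about $\sqrt{\tau n/e}$ standard errors. Nested Hellinger balls attain both orders.

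*Key words:* Ambiguous stochastic programming, distributionally robust optimization, value of data, time consistency, phi-divergences

## 1. Introduction

In data-driven optimization, the unknown distribution of a stochastic program is often replaced by an *ambiguity set* built from observations, and the worst-case expected cost over this set is minimized. The size of the set is usually chosen on statistical grounds. Ben-Tal et al. (2013) use a ϕ-divergence ball whose radius is a multiple of a $\chi^2_{n-1}$ quantile divided by $N$, so that the ball is an approximate confidence region. Lam (2019) and Duchi et al. (2021) show that, to bound costs asymptotically, a much smaller radius that does not grow with $n$ can suffice. Moment sets (Delage and Ye 2010) and Wasserstein balls (Mohajerin Esfahani and Kuhn 2018) are also calibrated statistically.

Data usually keeps arriving after the model is built. Love and Bayraksan (2015) therefore ask about the *value of additional data*: will one more observation lower the optimal cost? For ϕ-divergence balls, they identify scenarios whose observation does so, and they bound the probability of these scenarios over the ambiguity set. We keep their viewpoint, in which the model's own distributions forecast the next observation, and we turn the question into one of design. Can the sets be chosen so that the model never expects a free observation to raise its cost? If so, how large must they be?

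The question also matters in multistage models that update their ambiguity sets, such as those of Bielecki et al. (2019). Time consistency (Epstein and Schneider 2003) asks that today's cost equal the worst-case expectation of tomorrow's cost. If today's cost is smaller, the decision maker would pay not to see the next observation.

It is well known that non-Bayesian decision makers can be averse to information (Wakker 1988, Grünwald and Halpern 2011). Closest to our work, Cohen (2017, Section 2.1) observes in a Gaussian example that iterating a likelihood-based upper expectation increases it. Lim and Park (2026) study the dynamic consistency of minimax statistical rules. Yanç (2026) shows that exact compatibility with Bayesian updating, over a sufficiently rich class of evidence, prevents nondegenerate ambiguity sets from concentrating. We impose no updating formula, only an inequality between costs. Two familiar constructions satisfy it. The imprecise Dirichlet model (Walley 1996) has width of order $1/N$, which is too small for coverage. Running intersections of confidence sequences (Darling and Robbins 1967) are wide and depend on the order of the data. Our results show that these drawbacks cannot be avoided. To the best of our knowledge, they are the first lower bounds of this kind.

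We address the following questions, always for finitely many scenarios and for sets that contain the empirical distribution.

(i) How much weight $t$ can a forecast put on the worst-case distribution before additional data has negative value?

- For smooth ϕ-divergence balls with radius of order $1/N$, the critical weight is $1/2$ (Proposition 1).
- No other choice of divergence, metric, or shape does better. For $t>1/2$, shrinking sets that depend only on the observed counts have average coverage tending to zero (Theorem 1).

(ii) What does it cost to pass this threshold with sets that depend on the order of the data?

- Unless the sets collapse, their radius acquires a factor $\log\log N$. We find the exact constant for each $t>1/2$ (Theorems 2 and 5).
- The radius must also grow linearly in $n$, even if only an arbitrarily small safety margin is wanted for all costs (Theorem 3). Thus time consistency rules out the calibrations that do not grow with $n$.

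(iii) Is there a simple model that pays no more than this?

- Intersections of Hellinger balls attain both orders, with a finite-sample guarantee for every true distribution (Theorem 4).

For sets that vary smoothly with the data, the threshold follows from a Taylor expansion. The difficulty is that our sets may vary arbitrarily. We treat them with a change of measure, a summation by parts over count vectors, and a supermartingale built from the volume of a polar body.

Section 2 formulates the requirement. Section 3 shows that small sets satisfying it collapse. Section 4 treats sets that ignore the order of the data, and Section 5 bounds the size of general sets. Section 6 gives the constructions, and Section 7 concludes.

## 2. Data-Driven Ambiguity Sets

### 2.1. Formulation

The scenarios are $\omega=1,\dots,n$, with $n\ge2$, and we put $m=n-1$. Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative interior, and $e_\omega$ its vertices. Let $T=\{k\in\mathbb R^n:\sum_\omega k_\omega=0\}$. We write $|k|$ for the Euclidean norm and $\|k\|_\theta^2=\sum_\omega k_\omega^2/\theta_\omega$.

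Under $P_\theta$, the observations $\xi_1,\xi_2,\dots$ are independent with distribution $\theta$. The first $N$ of them generate the σ-field $\mathcal F_N$, the count vector $c^N$, and the empirical distribution $q^N=c^N/N$.

A *rule* assigns to each finite data sequence a compact convex set $\mathcal P_N\subset\Delta$ with $q^N\in\mathcal P_N$. It is *order invariant* if $\mathcal P_N$ depends only on $c^N$. It is *consistent at* $\theta$ if $\operatorname{diam}\mathcal P_N\to0$ in $P_\theta$-probability. The ambiguous program is
$$
z_N=\min_{x\in X}\ \max_{p\in\mathcal P_N}\ \sum_\omega p_\omega f_\omega(x), \tag{1}
$$
where $f_\omega(x)$ is the first-stage cost plus the recourse cost, and the minimum is attained. For a fixed cost vector $h\in\mathbb R^n$, we write $u_N(h)=\max_{p\in\mathcal P_N}h\cdot p$. A superscript $\omega$, as in $u^\omega_{N+1}$, means that scenario $\omega$ has been appended to the data.

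We also use the law $\mathbb P$, with expectation $\mathbb E$, under which $\theta$ is uniform on $\Delta$ and the data follow $P_\theta$. A statement holds $\mathbb P$-almost surely exactly when it holds $P_\theta$-almost surely for almost every $\theta$. Under $\mathbb P$, the vector $c^N$ is uniform over its $\binom{N+m}{m}$ possible values, and the next observation has conditional distribution $\pi^N_\omega=(c^N_\omega+1)/(N+n)$. The standard martingale results that we use are in Durrett (2019).

### 2.2. Value of Additional Data

**DEFINITION 1.** Let $t\in[0,1]$. A rule satisfies $V(t)$ at a data sequence if, for every $h$ and every worst-case distribution $p^*\in\arg\max_{p\in\mathcal P_N}h\cdot p$,
$$
\sum_\omega\big((1-t)q^N_\omega+t\,p^*_\omega\big)\,u^\omega_{N+1}(h)\le u_N(h). \tag{2}
$$
It satisfies $V^+(t)$ if (2) holds for every $h$ and every $p^*\in\mathcal P_N$.

A condition holds *always* if it holds at every data sequence. It holds *eventually* if, for each compact $S\subset\Delta^\circ$, it holds at all sufficiently long data sequences with $q^N\in S$.

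Our lower bounds assume only $V(t)$, and our constructions satisfy $V^+(t)$. The latter implies (2) with $z$ in place of $u$ for every problem (1). To see this, take $h=f(x^*)$ for a current optimal solution $x^*$, and note that $z^\omega_{N+1}\le u^\omega_{N+1}(h)$. Time consistency is the identity $u_N(h)=\max_{p\in\mathcal P_N}\sum_\omega p_\omega u^\omega_{N+1}(h)$, and it implies $V^+(1)$.

It is convenient to rescale the sets. Let $K_N=N(\mathcal P_N-q^N)\subset T$, with support function $\sigma_N(h)=N(u_N(h)-h\cdot q^N)\ge0$. For $p^*=q^N+k/N$, inequality (2) is equivalent to
$$
\sum_\omega\Big(q^N_\omega+\frac{tk_\omega}{N}\Big)\sigma^\omega_{N+1}(h)\le\sigma_N(h)+\frac{\sigma_N(h)-t\,h\cdot k}{N}. \tag{3}
$$
When $k$ maximizes $h\cdot k$ over $K_N$, the right-hand side is $\lambda_N\sigma_N(h)$, where $\lambda_N=1+(1-t)/N$. Given a starting size $N$, we write
$$
s_M=\prod_{j=N}^{M-1}\lambda_j=(1+O(1/N))(M/N)^{1-t},\qquad M\ge N,
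$$
and note that $s_M\le M/N$. Finally, for $t>1/2$ we put
$$
\tau=\frac{2t-1}{t^2}.
$$

### 2.3. ϕ-Divergence Balls

Call a convex function $\phi\ge0$ *smooth* if $\phi(1)=0$, $\phi$ is infinitely differentiable near $1$, and $\phi''(1)>0$. Its balls are $\mathcal P_N=\{p\in\Delta:\sum_\omega q^N_\omega\phi(p_\omega/q^N_\omega)\le\rho_N\}$.

**PROPOSITION 1.** *Let $\phi$ be smooth and $\rho_N=\rho_0N^{-2\gamma}$, with $\rho_0,\gamma>0$. If $t<\gamma$, then $V^+(t)$ holds eventually. If $t>\gamma$, then (2) fails at the worst-case distribution of every nonconstant $h$, whenever $q^N$ lies in a given compact subset of $\Delta^\circ$ and $N$ is large. With $\rho_N=\rho_0(1+N^{-1/4})/N$, condition $V^+(1/2)$ holds eventually.*

The proof is in Appendix A. The usual radius has $\gamma=1/2$, so statistically calibrated balls reach the weight $1/2$ and go no further.

**Example 1 (Expectation and Worst Case).** Let $\mathcal P_N=(c^N+a\Delta)/(N+a)$, with $a>0$. This is Walley's model. It is also Example 2 of Love and Bayraksan (2015), with weight $a/(N+a)$ on the worst case. Here $u_N(h)=(h\cdot c^N+a\max_\omega h_\omega)/(N+a)$, and substitution shows that the rule is time consistent. It is order invariant and consistent, but its diameter is $O(1/N)$. □

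## 3. Collapse of Small Ambiguity Sets

Let $C\subset T$ be a closed convex cone, and let $\ell\in T$ satisfy $\ell\cdot k>0$ on $C\setminus\{0\}$. We measure the extent of the ambiguity set within $C$ by
$$
w_N=\max\{\ell\cdot k:\ k\in K_N\cap C\}\ge0 .
$$

**LEMMA 1.** *If $V(t)$ holds at the current data, then some maximizer $k^N$ in the definition of $w_N$ satisfies*
$$
\sum_\omega\Big(q^N_\omega+\frac{tk^N_\omega}{N}\Big)w^\omega_{N+1}\le\lambda_Nw_N. \tag{4}
$$

PROOF OF LEMMA 1. Let $H_L=\{\ell+y:\ y\in T,\ |y|\le L,\ y\cdot k\ge0\text{ on }C\}$. Then $\min_{h\in H_L}h\cdot k=\ell\cdot k-L\operatorname{dist}(k,C)$. Take a saddle point $(h_L,k_L)$ of $h\cdot k$ on $H_L\times K_N$. Because $h_L\cdot k\ge\ell\cdot k$ on $C$, we have $\sigma^\omega_{N+1}(h_L)\ge w^\omega_{N+1}$ and
$$
w_N\le\sigma_N(h_L)=\ell\cdot k_L-L\operatorname{dist}(k_L,C).
$$
Hence every limit point of $k_L$, as $L\to\infty$, lies in $K_N\cap C$ and attains $w_N$. Inequality (3) at $(h_L,k_L)$ gives $\sum_\omega(q^N+tk_L/N)_\omega\,w^\omega_{N+1}\le\lambda_N\,\ell\cdot k_L$. Pass to the limit. □

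Sampling error corresponds to $w_N$ of order $\sqrt N$. If the data follow the forecasts in (4), then $w_N$ grows at most like $N^{1-t}$. The next lemma shows that the same happens with non-negligible probability under $\mathbb P$.

**LEMMA 2.** *Let $t>1/2$, and suppose $V(t)$ holds eventually. Let $\theta_0\in\Delta^\circ$ and $\eta>0$, and suppose $\|k\|_{\theta_0}\le\ell\cdot k$ on $C$. There are an open neighborhood $U$ of $\theta_0$ and a $\delta>0$ such that, for all large $N$ and all $W\in[N^{1/2},N^{2/3}]$,*
$$
\mathbb P\Big(w_M\le2W(M/N)^{1-t}\text{ for all }M\ge N\ \Big|\ \mathcal F_N\Big)\ge\delta\exp\Big(-\frac{(1+\eta)W^2}{2\tau N}\Big)
$$
*whenever $q^N\in U$ and $w_N\le W$.*

PROOF OF LEMMA 2. Choose $\epsilon\in(0,1/2)$ with $(1+\epsilon)^6\le1+\eta$. Let $U'$ be an open ball around $\theta_0$, with closure in $\Delta^\circ$, on which $\theta_{0,\omega}/q_\omega\le1+\epsilon$ for all $\omega$. Let $U$ be the concentric ball of half the radius. Condition on $\mathcal F_N$, and let $\zeta$ be the first $M\ge N$ at which $w_M>(1+\epsilon)Ws_M$ or $q^M\notin U'$. Define a law $Q$ by drawing $\xi_{M+1}$ from $p^M=q^M+tk^M/M$ when $M<\zeta$, and from $\pi^M$ afterward. All estimates below are uniform as $N\to\infty$.

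By Lemma 1, $w_{M\wedge\zeta}/s_{M\wedge\zeta}$ is a nonnegative $Q$-supermartingale. So the first kind of exit has $Q$-probability at most $1/(1+\epsilon)$. Before $\zeta$, the increments of $q^M$ have conditional means $tk^M/(M(M+1))$, whose norms sum to $O(W/N)=o(1)$. Their conditional variances sum to $O(1/N)$. By Doob's inequality, the second kind of exit has probability $o(1)$. Thus $Q(\zeta=\infty)\ge\epsilon/2$ for large $N$.

For $M<\zeta$,
$$
\|p^M-\pi^M\|_{\theta_0}\le\frac{t(1+\epsilon)Ws_M+O(1)}{M}=o(1).
$$
A second-order expansion of $x^{1+\epsilon}$ at $x=1$ therefore gives
$$
\sum_\omega\pi^M_\omega\Big(\frac{p^M_\omega}{\pi^M_\omega}\Big)^{1+\epsilon}\le\exp\Big(\frac{\epsilon(1+\epsilon)^5t^2W^2s_M^2}{2M^2}\Big).
$$
Moreover,
$$
\sum_{M\ge N}\frac{s_M^2}{M^2}=\frac{1+O(1/N)}{(2t-1)N}. \tag{5}
$$
So the likelihood ratio $dQ/d\mathbb P$ on any $\mathcal F_M$ has $(1+\epsilon)$-th moment at most $\exp(\epsilon(1+\eta)W^2/(2\tau N))$ under $\mathbb P$. Hölder's inequality yields
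$$
\mathbb P(\zeta>M\mid\mathcal F_N)\ge Q(\zeta>M)^{(1+\epsilon)/\epsilon}\exp\Big(-\frac{(1+\eta)W^2}{2\tau N}\Big).
$$
Let $M\to\infty$. For large $N$, the event $\{\zeta=\infty\}$ implies the event in the lemma. □

**LEMMA 3.** *Let $t>1/2$, and suppose $V(t)$ holds eventually. For each pair $(C,\ell)$, $\mathbb P$-almost surely, either $w_N=O(N^{1-t})$ or $w_N/\sqrt N\to\infty$.*

PROOF OF LEMMA 3. Let $Z=\{w_N=O(N^{1-t})\}$. Fix $\theta_0$, rescale $\ell$ so that Lemma 2 applies, and take $W=a\sqrt N$ for an integer $a\ge1$. If $\theta\in U$ and $w_N\le a\sqrt N$ infinitely often, then $\limsup_N\mathbb P(Z\mid\mathcal F_N)>0$. By Lévy's zero-one law, $Z$ then occurs almost surely. Countably many neighborhoods $U$ cover $\Delta^\circ$. □

## 4. Rules That Ignore the Order of the Data

We can now show that the threshold in Proposition 1 is not a feature of ϕ-divergences.

**THEOREM 1.** *Let $t>1/2$. Suppose a rule is order invariant, is consistent at every $\theta\in\Delta^\circ$, and satisfies $V(t)$ eventually.*

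*(a) For every nonzero $v\in T$, $\mathbb P$-almost surely, $\max\{s\ge0:q^N+sv\in\mathcal P_N\}=O(N^{-t})$.*

*(b) The average coverage probability $\mathbb P(\theta\in\mathcal P_N)$ tends to zero.*

PROOF OF THEOREM 1. Let $|v|=1$, let $C$ be the ray through $v$, and take $\ell=v$. By order invariance, $w_N=w(c^N)$ for a function $w$ of the counts. Put $J=1+w$, so that $1\le J(c^N)\le1+2N$.

Consider a count vector $c$ of total $N$, with positive entries, at which $V(t)$ holds. Inequality (4) implies
$$
\sum_\omega\big(c_\omega+t\,w(c)v_\omega\big)J(c+e_\omega)\le(N+1-t)J(c).
$$
Write the coefficient on the left as $(c_\omega-tv_\omega)+tJ(c)v_\omega$, and divide by $NJ(c)$. The numbers $(c_\omega-tv_\omega)/N$ are nonnegative and sum to one. Applying $x\ge1+\log x$ to the ratios $J(c+e_\omega)/J(c)$, we obtain
$$
\sum_\omega\frac{c_\omega-tv_\omega}{N}\log J(c+e_\omega)-\log J(c)+\frac tN\sum_\omega v_\omega J(c+e_\omega)\le\frac{1-t}{N}. \tag{6}
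$$

No term of (6) multiplies two values of $J$, so we can sum by parts. Let $\psi\ge0$ be smooth with compact support in $\Delta^\circ$. Extend it to a function $\Psi$ on the positive orthant that is homogeneous of degree $-m$, and set $\Psi=0$ elsewhere. For large $N$, multiply (6) by $\Psi(c)$ and sum over all $c$ of total $N$.

Let $c'$ have total $N+1$. By Taylor's formula and Euler's identity $c'\cdot\nabla\Psi(c')=-m\Psi(c')$, the coefficient of $\log J(c')$ in the sum is
$$
\frac1N\sum_\omega\Psi(c'-e_\omega)(c'_\omega-1-tv_\omega)=\frac{N+1-n+m}{N}\Psi(c')+O(N^{-m-2})=\Psi(c')+O(N^{-m-2}).
$$
Because $\sum_\omega v_\omega=0$, the coefficient of $J(c')$ is
$$
\frac tN\sum_\omega v_\omega\Psi(c'-e_\omega)=O(N^{-m-2}).
$$
There are $O(N^m)$ vectors $c'$, all equally likely under $\mathbb P$. Consistency and bounded convergence give $\mathbb EJ(c^{N+1})=o(N)$. So the terms with coefficient $O(N^{-m-2})$ contribute $o(1/N)$ in total. With $L_N=\sum_c\Psi(c)\log J(c)$, summed over $c$ of total $N$, we conclude that
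$$
L_{N+1}\le L_N+\frac{1-t}{N}\sum_c\Psi(c)+o(1/N).
$$
Here $\sum_c\Psi(c)\to\mathbb E\psi(\theta)/m!$ and $L_N=(1+o(1))\,\mathbb E[\psi(q^N)\log J(c^N)]/m!$. Summing over $N$ gives
$$
\limsup_{N\to\infty}\ \mathbb E\Big[\psi(q^N)\frac{\log(1+w_N)}{\log N}\Big]\le(1-t)\,\mathbb E\psi(\theta). \tag{7}
$$

Let $Z=\{w_N=O(N^{1-t})\}$. By Lemma 3, the ratio in (7) has lower limit at least $1/2$ almost surely on $Z^c$. Fatou's lemma gives $\mathbb E[\psi(\theta)P_\theta(Z^c)]\le2(1-t)\mathbb E\psi(\theta)$. As $\psi$ is arbitrary, $P_\theta(Z^c)\le2(1-t)<1$ for almost every $\theta$. By order invariance, $Z$ is unchanged by finite permutations of the data. The zero-one law of Hewitt and Savage (1955) then gives $P_\theta(Z)=1$ for these $\theta$. This proves (a).

For (b), fix a compact $S\subset\Delta^\circ$ and $R>0$. Chebyshev's inequality gives $P_\theta(|q^N-\theta|>R/\sqrt N)\le R^{-2}$. By Stirling's formula, $P_\theta(c^N=c)=O(N^{-m/2})$, uniformly in $c$ and $\theta\in S$. For each $c$, integrate this bound over those $\theta\in S\cap\mathcal P_N$ that lie within $R/\sqrt N$ of $c/N$, using polar coordinates. Summing over $c$ gives
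$$
\mathbb P(\theta\in\mathcal P_N)\le\mathbb P(\theta\notin S)+R^{-2}+O(1)\int\mathbb E\Big[\min\{R,\,w_N(v)/\sqrt N\}^m\Big]dv,
$$
where $v$ ranges over the unit sphere of $T$ and $w_N(v)$ corresponds to the ray through $v$. The integral tends to zero by (a). Now let $R\to\infty$ and $S\uparrow\Delta^\circ$. □

By Proposition 1, the exponent $t$ in (a) cannot be increased. One might hope that the optimal cost remains a valid upper bound even when the set misses $\theta$. This fails as well.

**COROLLARY 1.** *Let $t>1/2$. If a rule is order invariant, is consistent at every $\theta\in\Delta$, and satisfies $V(t)$ always, then*
$$
\limsup_{N\to\infty}\ \inf_{\theta\in\Delta,\ h\in\mathbb R^n}P_\theta\big(u_N(h)\ge h\cdot\theta\big)\le\frac12 .
$$

PROOF OF COROLLARY 1. Let $F$ be the edge joining $e_1$ and $e_2$. For data in $\{1,2\}$, the sets $\mathcal P_N\cap F$ form a consistent, order-invariant rule for two scenarios. It satisfies $V(t)$ by Lemma 1, applied to the rays through $\pm(e_1-e_2)$. Let $\bar p_N=\max\{p_1:p\in\mathcal P_N\cap F\}$. By Theorem 1(a), $\bar p_N=q^N_1+O(N^{-t})$ almost surely, for some $\theta$ in the relative interior of $F$. The central limit theorem gives $P_\theta(\bar p_N\ge\theta_1)\to1/2$. Finally, for $h=(1,0,-L,\dots,-L)$, we have $h\cdot\theta=\theta_1$, and $u_N(h)$ decreases to $\bar p_N$ as $L\to\infty$. □

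In particular, no consistent, order-invariant, time-consistent model bounds the true cost with distribution-free confidence above $1/2$ in large samples.

## 5. The Level of Robustness

We now allow the sets to depend on the order of the data, and we ask how large they must be.

### 5.1. Dependence on the Sample Size

Let
$$
R_N=N\max_{p\in\mathcal P_N}\sum_\omega\frac{(p_\omega-q^N_\omega)^2}{q^N_\omega}.
$$
Thus $R_N/N$ is the radius of the smallest modified $\chi^2$ ball around $q^N$ that contains $\mathcal P_N$. A set $I$ of integers has *logarithmic density zero* if $\sum_{M\in I,\,M\le N}1/M=o(\log N)$.

**THEOREM 2.** *Let $t>1/2$, and suppose a rule satisfies $V(t)$ eventually. Then, $\mathbb P$-almost surely, one of the following holds.*

*(i) $\operatorname{diam}\mathcal P_N=O(N^{-t})$.*

*(ii) $R_N\to\infty$, and for every $b<2\tau$, the set $\{N:R_N\le b\log\log N\}$ has logarithmic density zero.*

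PROOF OF THEOREM 2. Fix a rational $b\in(0,2\tau)$, and choose $\eta>0$ with $\beta=(1+\eta)^4b/(2\tau)<1$. Given $\theta_0\in\Delta^\circ$, cover $T$ by finitely many cones, each with a vector $\ell$ such that $\|k\|_{\theta_0}\le\ell\cdot k\le(1+\eta)\|k\|_{\theta_0}$ on the cone. Choose a neighborhood $U$ of $\theta_0$ on which Lemma 2 holds for all these cones, and shrink it so that
$$
w_N^2\le(1+\eta)^3NR_N\quad\text{when }q^N\in U .
$$
By a countable covering, it suffices to argue on $\{\theta\in U\}$. If (i) fails, then $w_N\ne O(N^{1-t})$ for one of the cones. By Lemma 3, $w_N/\sqrt N\to\infty$ for that cone, and hence $R_N\to\infty$.

Fix a cone. Call $N$ *small* if $q^N\in U$ and $R_N\le b\log\log N$. Let $N_1$ be the first small time after a large constant. Put $M_i=\lceil N_i\log N_i\rceil$, and let $N_{i+1}$ be the first small time that is at least $M_i$. Whenever $N_i$ is finite, apply Lemma 2 with $W^2=(1+\eta)^3bN_i\log\log N_i$. Since $t>1/2$, we have $2W(M_i/N_i)^{1-t}\le\sqrt{M_i}$, and so
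$$
\mathbb P\big(w_{M_i}\le\sqrt{M_i}\ \big|\ \mathcal F_{N_i}\big)\ge\delta(\log N_i)^{-\beta}.
$$
The event on the left is determined by time $N_{i+1}$. By the conditional Borel–Cantelli lemma, $\sum_i(\log N_i)^{-\beta}<\infty$ almost surely on $\{w_N/\sqrt N\to\infty\}$.

Every sufficiently late small time lies in some interval $[N_i,M_i)$. The sum of $1/(N\log N)$ over this interval is $O(\log\log N_i/\log N_i)=O((\log N_i)^{-\beta})$. Therefore $\sum1/(N\log N)$ over all small times is finite, and Kronecker's lemma gives (ii). □

Suppose that $\mathcal P_N$ lies in a smooth ϕ-divergence ball whose radius satisfies $\limsup_N N\rho_N/\log\log N<\tau\phi''(1)$. Then $R_N\le(2+o(1))N\rho_N/\phi''(1)$, so (i) holds. By the central limit theorem, coverage tends to zero for almost every $\theta$. In particular, no choice of subsets of the usual balls restores the value of data while keeping any coverage.

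An iterated logarithm is familiar when coverage is required at all sample sizes simultaneously (Farrell 1964). Theorem 2 assumes no coverage at all. The iterated logarithm is forced by the one-step inequality (2).

### 5.2. Dependence on the Number of Scenarios

For $q^N\in\Delta^\circ$ and nonconstant $h$, define the *margin*
$$
\mu_N(h)=\frac{u_N(h)-h\cdot q^N}{\sqrt{\operatorname{Var}_{q^N}(h)/N}} .
$$
This is the number of standard errors that the model adds to the sample average. For a smooth ϕ-divergence ball of radius $\rho_0/N$, it tends to $\sqrt{2\rho_0/\phi''(1)}$.

Let $h$ be uniform on the sphere $\{h:h\cdot q^N=0,\ \operatorname{Var}_{q^N}(h)=1\}$, in the inner product of $L^2(q^N)$. Define the *typical margin*
$$
\Gamma_N=\big(\mathrm E_h\,\mu_N(h)^{-m}\big)^{-1/m}.
$$
By Markov's inequality, $\mu_N(h)\ge x\Gamma_N$ for all but a fraction $x^m$ of these cost vectors, for each $x\in(0,1)$. If $q^N\notin\Delta^\circ$, we set $\mu_N=\Gamma_N=0$.

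**THEOREM 3.** *Let $t>1/2$ and $\epsilon>0$. There is a constant $A$, depending only on $t$ and $\epsilon$, with the following property. Suppose a rule satisfies $V(t)$ always and, for some $\mu_0>0$,*
$$
\limsup_{M\to\infty}\ \mathbb P\big(\mu_M(h)\ge\mu_0\text{ for all nonconstant }h\big)\ge1-\alpha . \tag{8}
$$
*Then, for every $N\ge An^3$,*
$$
\mathbb E\min\Big\{1,\ \frac{\Gamma_N}{\sqrt{\tau n/e}}\Big\}\ge1-\alpha-\epsilon .
$$

The conclusion does not involve $\mu_0$. Keeping any margin in the long run forces a margin of order $\sqrt n$ now.

The proof uses a geometric inequality. Give $T$ a Euclidean norm, and let $h$ be uniform on the dual unit sphere. For a compact convex $K\subset T$ that contains $0$ and has support function $\sigma_K$, put
$$
G(K)=\big(\mathrm E_h\,\sigma_K(h)^{-m}\big)^{-1/m}.
$$
Up to a constant, this is the volume of the polar body raised to the power $-1/m$; see Firey (1961) for classical inequalities on polar means. The functional $G$ is monotone and positively homogeneous. It equals the radius when $K$ is a centered ball, and it vanishes exactly when $0$ is not interior to $K$.

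**LEMMA 4.** *Let $q\in\Delta^\circ$, and let $K,K^1,\dots,K^n\subset T$ be compact convex sets containing $0$. Let $g_1,\dots,g_n$ be affine functions, positive on $K$, with $g_\omega(0)=1$. Suppose that*
$$
\sum_\omega q_\omega g_\omega(k)\,\sigma_{K^\omega}(h)\le\lambda\sigma_K(h)
$$
*whenever $k$ maximizes $h\cdot k$ over $K$. Then there is a probability measure $\nu$ on $K$, with mean zero, such that*
$$
\sum_\omega q_\omega a_\omega G(K^\omega)\le\lambda G(K),\qquad a_\omega=\Big(\int g_\omega^{m/n}\,d\nu\Big)^{n/m}.
$$

PROOF OF LEMMA 4. If $0$ is not interior to $K$, choose a unit $h$ with $\sigma_K(h)=0$, and take $k=0$. Then $\sigma_{K^\omega}(h)=0$ for all $\omega$, so both sides vanish with $\nu=\delta_0$.

Otherwise, the maximizer $k(h)=\nabla\sigma_K(h)$ is unique for almost every $h$. The gradient of $e^{-\sigma_K}$ integrates to zero over the $m$-dimensional dual space. In polar coordinates, this says that
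$$
\mathrm E_h\big[\sigma_K(h)^{-m}k(h)\big]=0 .
$$
Let $\tilde{\mathrm E}$ denote expectation on the sphere under the density proportional to $\sigma_K^{-m}$, and let $\nu$ be the resulting law of $k(h)$. It has mean zero. Put $x_\omega=\sigma_{K^\omega}/\sigma_K$. If $G(K^\omega)>0$, Hölder's inequality gives
$$
\tilde{\mathrm E}\big[g_\omega^{m/n}\big]\le\big(\tilde{\mathrm E}[g_\omega x_\omega]\big)^{m/n}\big(\tilde{\mathrm E}[x_\omega^{-m}]\big)^{1/n},\qquad
\tilde{\mathrm E}[x_\omega^{-m}]=\Big(\frac{G(K)}{G(K^\omega)}\Big)^m .
$$
Thus $a_\omega G(K^\omega)\le G(K)\tilde{\mathrm E}[g_\omega x_\omega]$, which also holds when $G(K^\omega)=0$. Multiply by $q_\omega$, sum, and use the hypothesis. □

Because $\nu$ has mean zero, $1-a_\omega$ is about $\operatorname{Var}_\nu(g_\omega)/(2n)$. This factor $1/n$ is the source of the dependence on the number of scenarios.

PROOF OF THEOREM 3. Fix a small $\eta>0$ and an integer $\Lambda$ that is large in terms of $\eta$ and $t$. Implied constants depend only on $t$. Condition on data with $c^N_\omega\ge\Lambda n$ for all $\omega$. Use the norm $(\sum_\omega k_\omega^2/c^N_\omega)^{1/2}$ on $T$. Its dual norm is $\sqrt{N\operatorname{Var}_{q^N}(h)}$, so $G(K_N)=\Gamma_N$.

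*Truncation.* Let $B$ be the centered ball of radius $D=\sqrt{\tau n}$, and put $\tilde K_j=K_j\cap s_jB$ for $j\ge N$. Suppose $k$ maximizes $h\cdot k$ over $\tilde K_j$. Since $K_j$ meets the interior of $s_jB$, we can write $h=h_1+h_2$, where $k$ is a maximizer for $h_1$ over $K_j$ and for $h_2$ over $s_jB$ (Rockafellar 1970, Corollary 23.8.1). Then
$$
\sigma_{\tilde K^\omega_{j+1}}(h)\le\sigma^\omega_{j+1}(h_1)+\lambda_j\,h_2\cdot k .
$$
By (3) for $h_1$, the sets $\tilde K_j$ and $\tilde K^\omega_{j+1}$ satisfy the inequality assumed in Lemma 4, with $q=q^j$, $\lambda=\lambda_j$, and $g_\omega(k)=1+tk_\omega/c^j_\omega$.

*A supermartingale.* Let $\mathbb B$ be the law under which each $\xi_{j+1}$, $j\ge N$, is drawn from $q^j$. Equivalently, the future data are independent draws from a Dirichlet$(c^N)$ vector, as in the Bayesian bootstrap (Rubin 1981). Let $\zeta$ be the first $j\ge N$ at which $q^j_\omega<(1-\eta)q^N_\omega$ for some $\omega$. Under $\mathbb B$, $q^j_\omega$ is a martingale with variance at most $q^N_\omega/N$. Doob's inequality gives
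$$
\mathbb B(\zeta<\infty)\le\sum_\omega\frac1{\eta^2c^N_\omega}\le\frac{1}{\eta^2\Lambda}\le\eta .
$$

For $j<\zeta$ and $k\in\tilde K_j$, the bounds $tD\le\sqrt n$ and $s_j\le j/N$ give $|g_\omega(k)-1|\le2/\sqrt\Lambda$. So Lemma 4 applies. Let $\nu_j$ and $a_{j,\omega}$ be the objects it provides. Expanding $g^{m/n}$ to second order, and using the zero mean of $\nu_j$, we get
$$
0\le-\log a_{j,\omega}\le\frac{1+\eta}{2n}\int(g_\omega-1)^2\,d\nu_j=O(1/\Lambda).
$$
Put $X_M=-\sum_{N\le j<M\wedge\zeta}\log a_{j,\xi_{j+1}}$. By Lemma 4,
$$
Y_M=e^{-X_M}\,G(\tilde K_{M\wedge\zeta})/s_{M\wedge\zeta}
$$
is a nonnegative $\mathbb B$-supermartingale, with $Y_N\le\Gamma_N$.

The $j$th increment of $X$ has conditional mean at most
$$
\frac{(1+\eta)t^2}{2nj^2}\int\sum_\omega\frac{k_\omega^2}{q^j_\omega}\,d\nu_j\le\frac{1+\eta}{1-\eta}\cdot\frac{t^2D^2Ns_j^2}{2nj^2}.
$$
By (5), these bounds sum to $1/2+O(\eta)$. The increments are nonnegative and $O(1/\Lambda)$, so their conditional variances sum to $O(1/\Lambda)$. By Chebyshev's inequality, for each $M$, we have $X_M\le1/2+O(\eta)$ with $\mathbb B$-probability at least $1-\eta$.

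*The terminal value.* Let $E_M$ be the event in (8). On $E_M\cap\{\zeta>M\}$, the set $K_M$ contains $\{k\in T:\sum_\omega k_\omega^2/c^M_\omega\le\mu_0^2\}$. Hence it contains the centered ball of radius $\mu_0\sqrt{(1-\eta)M/N}$. Since $t>1/2$, this ball contains $s_MB$ for large $M$, and then $G(\tilde K_M)/s_M=D$. The supermartingale inequality now gives
$$
\Gamma_N\ge De^{-1/2}\Big(\limsup_{M\to\infty}\mathbb B(E_M)-O(\eta)\Big). \tag{9}
$$

*Return to $\mathbb P$.* Under $\mathbb P(\cdot\mid\mathcal F_N)$, the future data are independent draws from a Dirichlet$(c^N+\mathbf 1)$ vector. The density of this Dirichlet law with respect to Dirichlet$(c^N)$ is proportional to $\prod_\omega\theta_\omega$. Its second moment is
$$
\prod_\omega\Big(1+\frac1{c^N_\omega}\Big)\prod_{i=0}^{n-1}\frac{N+i}{N+n+i}\le e^{1/\Lambda}.
$$
The two laws are therefore within $\eta$ in total variation, and (9) holds with $\mathbb P(E_M\mid\mathcal F_N)$ in place of $\mathbb B(E_M)$.

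Finally, each value of $c^N_\omega$ has $\mathbb P$-probability at most $m/(N+m)$. So $\mathbb P(\min_\omega c^N_\omega<\Lambda n)\le\Lambda n^3/N$. Taking expectations, and using the reverse Fatou lemma and (8), we obtain
$$
\mathbb E\min\{1,\ \Gamma_Ne^{1/2}/D\}\ge1-\alpha-O(\eta)-\Lambda n^3/N .
$$
Choose $\eta$ small and $A=2\Lambda/\epsilon$. □

The radius of Ben-Tal et al. (2013) gives the margin $\sqrt{\chi^2_{n-1,1-\alpha}}$, which is about $\sqrt n$ for large $n$. This radius is often regarded as needlessly conservative. Theorem 3 shows that a time-consistent model satisfying (8) with small $\alpha$ cannot reduce the typical margin by much more than a factor $\sqrt e$.

## 6. Rules That Attain the Bounds

Both constructions intersect the current set with a new ball. They need a fallback step when the empirical distribution is about to leave the set. Any update with $K_{N+1}\subset K_N$ will do, because it satisfies (3) for all $k\in K_N$ and all $t\in[0,1]$.

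### 6.1. Nested Hellinger Balls

Let $H(p,q)=\sum_\omega(\sqrt{p_\omega}-\sqrt{q_\omega})^2$. For $\alpha\in(0,1)$, define the decreasing sequence
$$
\varepsilon_N=\frac4N\Big(m\log2+2\log(2+\log_2N)+\log\frac1\alpha\Big),
$$
and let $B_N=\{p\in\Delta:H(p,q^N)\le9\varepsilon_N\}$. Start with $\mathcal P_1=B_1$. If $\mathcal P_N$ contains all $n$ possible values of $q^{N+1}$, set $\mathcal P_{N+1}=\mathcal P_N\cap B_{N+1}$. Otherwise take the fallback step
$$
\mathcal P_{N+1}=\frac{N\mathcal P_N+e_{\xi_{N+1}}}{N+1}\cap B_{N+1}. \tag{10}
$$

**THEOREM 4.** *This rule satisfies $V^+(t)$ always, for every $t\in[0,1]$. For every $\theta\in\Delta$, with $P_\theta$-probability at least $1-\alpha$,*
$$
\theta\in\{p\in\Delta:H(p,q^N)\le\varepsilon_N\}\subset\mathcal P_N\subset B_N\quad\text{for all }N.
$$

PROOF OF THEOREM 4. Both updates keep the empirical distribution in the set. The first gives $u^\omega_{N+1}\le u_N$, and the second gives $K_{N+1}\subset K_N$. Hence $V^+(t)$ holds.

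For coverage we follow the reverse-martingale method of Manole and Ramdas (2023). Let $I_N=\sum_\omega q^N_\omega\log(q^N_\omega/\theta_\omega)$, which is at least $H(\theta,q^N)$. Agrawal (2020, Theorem I.3) proves that $E_\theta\,e^{xNI_N}\le(1-x)^{-m}$ for $0\le x<1$. Since $q^N$ is a reverse martingale and $I_N$ is convex in $q^N$, the maximal inequality gives
$$
P_\theta\Big(\sup_{N\ge2^i}I_N>2^{-i}y\Big)\le2^me^{-y/2}.
$$
Choose $y$ to make this bound $\alpha/((i+1)(i+2))$, and sum over $i\ge0$. With probability at least $1-\alpha$, we then have $H(\theta,q^N)\le\varepsilon_N$ for all $N$.

On this event, the triangle inequality for $\sqrt H$ shows that $\{p:H(p,q^N)\le\varepsilon_N\}\subset B_M$ for all $M\le N$. Also, $H(q^{N+1},q^N)\le2/(N+1)\le\varepsilon_N$, whatever the next observation is. By induction, (10) is never used. □

The radius has order $(n+\log\log N+\log(1/\alpha))/N$. When every $q^N_\omega$ is at least $9\varepsilon_N$, each $p\in B_N$ satisfies $\|p-q^N\|^2_{q^N}\le9H(p,q^N)$, so all margins are at most $9\sqrt{N\varepsilon_N}$. This matches the orders in Theorems 2 and 3.

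### 6.2. The Sharp Constant

For $t<1$, it is better to let the earlier balls follow the empirical distribution part of the way.

**THEOREM 5.** *Let $t>1/2$, $b>2\tau$, and $\alpha>0$. There is a rule that satisfies $V^+(t)$ always, has $R_N\le b\log\log N$ for all large $N$, and has $\liminf_N\mathbb P(\theta\in\mathcal P_N)\ge1-\alpha$.*

We need one estimate, proved in Appendix A. For $N\ge M$, put
$$
\beta_{M,N}=\prod_{j=M}^{N-1}\Big(1+\frac tj\Big)^{-1},\qquad D_{M,N}=\sum_{j=M}^{N-1}\beta_{M,j+1}\big(e_{\xi_{j+1}}-q^j\big).
$$

**LEMMA 5.** *For $t>1/2$ and $\theta\in\Delta^\circ$, $P_\theta$-almost surely,*
$$
\limsup_{M\to\infty}\ \sup_{N\ge M}\frac{\|D_{M,N}\|_\theta}{\sqrt{2M\log\log M}}\le\frac1{\sqrt{2t-1}} .
$$

PROOF OF THEOREM 5. Now let $B_N$ be the modified $\chi^2$ ball of radius $b\log\log N/N$ around $q^N$, and let $\kappa=(2t-1)/t$. Fix a large $N_0$. Put $\mathcal P_N=\Delta$ for $N<N_0$, and $\mathcal P_{N_0}=B_{N_0}$. For $N\ge N_0$, set
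$$
K_{N+1}=\Big[\Big(1+\frac tN\Big)K_N-\kappa\big(e_{\xi_{N+1}}-q^N\big)\Big]\cap(N+1)\big(B_{N+1}-q^{N+1}\big),
$$
provided that the set in square brackets contains $0$ for every possible next observation. Otherwise use (10).

For the displayed update, the left-hand side of (3) is at most $\sigma_N(h)+(t\sigma_N(h)-(2t-1)h\cdot k)/N$. The right-hand side exceeds this by $(1-t)(\sigma_N(h)-h\cdot k)/N\ge0$. For $N<N_0$, inequality (2) is trivial. So $V^+(t)$ holds always.

As long as (10) has not been used,
$$
K_N=\bigcap_{M=N_0}^N\beta_{M,N}^{-1}\big(M(B_M-q^M)-\kappa D_{M,N}\big). \tag{11}
$$
Fix $\theta\in\Delta^\circ$, and note that $\kappa^2/(2t-1)=\tau$. Let $\eta=(\sqrt b-\sqrt{2\tau})/2$. By Lemma 5 and $q^M\to\theta$, there is an almost surely finite $M_0$, not depending on $N_0$, with the following property. For $N\ge M\ge M_0$, the set in parentheses in (11) contains the centered $\|\cdot\|_\theta$-ball of radius $\eta\sqrt{M\log\log M}$.

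We have $\beta_{M,N}^{-1}\ge(N/M)^t$, and $M^{1-2t}\log\log M$ is eventually decreasing. So, on $\{M_0\le N_0\}$, the set (11) contains the ball of radius $\eta\sqrt{N\log\log N}$. Enlarge $M_0$ so that this radius exceeds $\kappa\max_\omega\|e_\omega-q^N\|_\theta$ for $N\ge M_0$. By induction, (10) is then never used.

Since $\|q^N-\theta\|_\theta$ is of order $N^{-1/2}$ in probability, $\liminf_NP_\theta(\theta\in\mathcal P_N)\ge P_\theta(M_0\le N_0)$. The right-hand side tends to one as $N_0\to\infty$. Integrate over $\theta$ and take $N_0$ large. □

## 7. Summary and Future Work

We asked when an ambiguous stochastic program can protect against sampling error without expecting additional data to raise its cost. The answer changes at the weight $t=1/2$. Up to this weight, ordinary ϕ-divergence balls suffice in large samples. Above it, and in particular under time consistency, shrinking sets with positive coverage must depend on the order of the data. Their radius must then grow by a factor $\log\log N$, and any fixed safety margin for all costs forces a radius proportional to the number of scenarios. The modeler therefore has a choice among three kinds of rules: very small sets, as in Example 1; large order-dependent sets, as in Section 6; and the usual sets, which are averse to data under their own worst case.

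Several questions remain. We do not know whether the factor $e$ or the condition $N\ge An^3$ in Theorem 3 is best possible. For $n\ge3$, Theorem 1 bounds the extent of the set in each fixed direction, but not its diameter. Our proofs also use that the scenarios are finite in number and that the set contains the empirical distribution. It would be useful to know what is possible without these assumptions.

## Appendix A: Proofs of Proposition 1 and Lemma 5

PROOF OF PROPOSITION 1. Adding a constant to $h$ or scaling it does not affect (2), so let $h$ be a unit vector in $T$. Put $r=\sqrt\rho$ and $p=q+rk$. The ϕ-divergence constraint becomes
$$
\sum_\omega\frac{k_\omega^2}{q_\omega}\,\chi\Big(\frac{rk_\omega}{q_\omega}\Big)\le1,\qquad\chi(s)=\frac{\phi(1+s)}{s^2},
$$
where $\chi$ is smooth near $0$ and $\chi(0)>0$. At $r=0$, this is an ellipsoid in $T$. Apply the implicit function theorem to the optimality conditions, which are sufficient by convexity. It shows that $g(q,r,h)=\max h\cdot k$ is smooth and positive for $q$ near a given compact subset of $\Delta^\circ$ and for small $r$, including $r=0$.

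Thus $u_N(h)=h\cdot q^N+r_Ng(q^N,r_N,h)$. Under the forecast in (2), the increment $q^{N+1}-q^N$ is $O(1/N)$ and has mean $t(p^*-q^N)/(N+1)=O(r_N/N)$. By Taylor's formula, the left-hand side of (2) minus the right-hand side equals
$$
\frac{t\,h\cdot(p^*-q^N)}{N+1}+\big(u_N(h)-h\cdot q^N\big)\Big(\frac{r_{N+1}}{r_N}-1+O\Big(\frac{r_N}N+\frac1{N^2}\Big)\Big).
$$
We have $h\cdot(p^*-q^N)\le u_N(h)-h\cdot q^N$, with equality at the worst case. For $\rho_N=\rho_0N^{-2\gamma}$, the last factor is $-(\gamma+o(1))/N$. For $\rho_N=\rho_0(1+N^{-1/4})/N$, it is $-1/(2N)-(1/8+o(1))N^{-5/4}$. All three claims follow. □

PROOF OF LEMMA 5. On $T$, we have $\|k\|_\theta=\max\{h\cdot k:\operatorname{Var}_\theta(h)=1\}$. By passing to finite nets, it suffices to bound $h\cdot D_{M,N}$ for one such $h$.

Let $S_j=h\cdot(c^j-j\theta)$, so that $h\cdot(e_{\xi_{j+1}}-q^j)=S_{j+1}-S_j-S_j/j$. Summation by parts gives
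$$
h\cdot D_{M,N}=\beta_{M,N}S_N-S_M-(1-t)\sum_{j=M}^{N-1}\beta_{M,j+1}\frac{S_j}{j}. \tag{12}
$$
Let $f_M(x)=S_{Mx}/\sqrt{2M\log\log M}$, with linear interpolation. We use the theorem of Strassen (1964) in the following form. Almost surely, for each integer $L$, the uniform distance on $[0,L]$ from $f_M$ to the set of absolutely continuous $f$ with $f(0)=0$ and $\int_0^Lf'^2\le1$ tends to zero.

We have $\beta_{M,j}=(1+O(1/M))(M/j)^t$. So, uniformly in $x=N/M\in[1,L]$, expression (12) divided by $\sqrt{2M\log\log M}$ is within $o(1)$ of
$$
x^{-t}f(x)-f(1)-(1-t)\int_1^xy^{-t-1}f(y)\,dy=\int_1^xy^{-t}\Big(f'(y)-\frac{f(y)}y\Big)dy
$$
for some $f$ in that set. Since $f(1)^2\le\int_0^1f'^2$,
$$
\int_1^x\Big(f'-\frac fy\Big)^2dy=\int_1^xf'^2\,dy+f(1)^2-\frac{f(x)^2}{x}\le1 .
$$
The Cauchy–Schwarz inequality gives the bound $(2t-1)^{-1/2}$.

For $N>LM$, let $\epsilon=(2t-1)/4$. The ordinary law of the iterated logarithm gives $|f_M(x)|=O(x^{1/2+\epsilon})$, uniformly in $x\ge1$ and large $M$. By (12), the normalized expression differs from its value at $N=LM$ by $O(L^{-\epsilon})$. Let $L\to\infty$. □
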